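\documentclass[letterpaper,peerreview,final,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Supp}{\operatorname{Supp}}
\newcommand{\M}{\mathcal M}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}

\begin{document}
\title{Generalized rank weights: a Griesmer bound for long codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $\mathbb F_{q^m}$-linear codes of length $n$ and dimension $k$, endowed with the rank metric over $\mathbb F_q$. In \cite{duc}, Ducoat observed that the direct analogue of the Griesmer bound for generalized rank weights reduces to the generalized Singleton bound. In this paper, we show that residual codes give much more for long codes. If $mk(n-k)>n^2$, the $r^{th}$ generalized rank weight is at most $G(r)+O(m+\sqrt{mr})$, where $G$ is an explicit strictly concave function independent of $q$. The same bound holds for the greedy rank weights. For these it is asymptotically optimal: when $m$ is fixed, almost all codes attain it up to $O(n^{3/4})$, for all $r$ at once. For the generalized rank weights themselves, with fixed $m$ and fixed rate in the same range, we determine the second term of the optimal value within a factor $2$ when $\sqrt n\ll r\ll n$. Their exact optimum remains open.
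\end{abstract}

\section{Introduction}

Fix a prime power $q$ and an integer $m\geq 1$, and write $K=\mathbb F_q$, $L=\mathbb F_{q^m}$. An $[n,k]$ code is an $L$-subspace $C\subset L^n$ of dimension $k$. If $W$ is a $K$-subspace of $K^n$, we write $W_L$ for its $L$-span. The spaces $W_L$ are exactly the subspaces of $L^n$ which are stable under the Frobenius map.

The support $\Supp(D)$ of a subcode $D$ is the smallest $W$ such that $D\subset W_L$, and its weight is $\wt(D)=\dim\Supp(D)$. Thus $\Supp(D)_L$ is the space called $D^*$ in \cite{duc}. The generalized rank weights of Kurihara, Matsumoto and Uyematsu \cite{kuri} (see also Oggier and Sboui \cite{os}) are
$$\M_r(C)=\min\{\wt(D)\mid D\subset C,\ \dim D=r\},\qquad 1\leq r\leq k.$$
Ducoat proved the following analogue of Wei's duality (\cite{duc}, Theorem I.3).

\begin{thm}\label{dual}
For every $[n,k]$ code $C$, the $k$ integers $\M_r(C)$ and the $n-k$ integers $n+1-\M_j(C^\perp)$ form a partition of $\{1,\ldots,n\}$.
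\end{thm}

He used it to describe the equality case of the generalized Singleton bound $\M_r(C)\leq n-k+r$. He also noted that the Griesmer bound, carried over to the rank metric, gives nothing more. When $n\leq m$ no improvement is possible, because of the Gabidulin codes \cite{gabi}. We ask how far the bound can be improved when $n$ is large compared to $m$. In secure network coding, this is the case of short packets \cite{kuri}.

Throughout the paper, we set
$$\mu=\frac{m(n-k)}{n}.$$
Delsarte's bound \cite{dels} gives $\M_1(C)\leq\mu+1$. Mart\'inez-Pe\~nas (\cite{mp}; see \cite{mnt}, Proposition 2.9) obtained
\begin{equation}\label{old}
\M_r(C)\leq\min\{n-k+r,\ mr,\ \mu+m(r-1)+1\}.
\end{equation}
Through the dictionary of Marino, Neri and Trombetti \cite{mnt}, the bound of Bartoli, Csajb\'ok, Marino and Trombetti on evasive subspaces (\cite{bcmt}, Corollary 4.9) gives $\M_r(C)\leq \mu r+1$ when $\mu r<m$ and $\M_1(C)\geq2$. In the other direction, Giannoni and Neri \cite{gn} for $r=1$, and Giannoni \cite{gia} for any fixed $r$, recently proved that codes with $\M_r(C)\geq\mu r+1$ exist at suitable rates, for all large admissible lengths. Here we let $r$ grow with $n$, and we show that the line $\mu r$ is then out of reach.

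Griesmer's method \cite{gries} consists in removing the support of a word of minimum weight and starting again with the residual code. It builds a chain of subcodes, so the quantities that it really bounds are the following.

\begin{defn}
A chain of length $r\geq1$ in $C$ is a sequence of subcodes $D_1\subset\cdots\subset D_r$ with $\dim D_j=j$. It is complete if $r=k$. The greedy rank weights $(e_1(C),\ldots,e_k(C))$ are the lexicographically smallest sequence $(\wt(D_1),\ldots,\wt(D_k))$ over all complete chains. A chain which attains them is called greedy.
\end{defn}

These are the rank analogues of the bottom-up greedy weights of the Hamming metric (see Schaathun \cite{sch}), in the lexicographic form of Johnsen and Verdure \cite{jv}. Clearly $\M_r(C)\leq e_r(C)$.

Removing one dimension and $\mu$ coordinates increases the rate exactly when $\mu>n/k$, that is, when
\begin{equation}\label{H}
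mk(n-k)>n^2.
\end{equation}
In this case Delsarte's bound becomes stronger at each step. Condition (\ref{H}) forces $m\geq5$. Let $\alpha<\beta$ be the roots of $X^2-mX+m$, so that $1<\alpha<\beta<m$, and let $\gamma=\beta/\alpha$. Then (\ref{H}) means $\alpha<n/k<\beta$. For large $m$, it only excludes the rates within about $1/m$ of $0$ or $1$.

Assume (\ref{H}). For real $r\in[0,k]$, we define $G(r)$ as the unique number such that $\alpha(k-r)\leq n-G(r)\leq\beta(k-r)$ and
\begin{equation}\label{curve}
\frac{n-G(r)-\alpha(k-r)}{n-\alpha k}=\left(\frac{\beta(k-r)-n+G(r)}{\beta k-n}\right)^{\gamma}.
\end{equation}
The function $G$ is strictly concave, with $G(0)=0$, $G'(0)=\mu$ and $G(k)=n$ (Lemma \ref{ode}). We set $\eta(r)=\mu-G'(r)$, so that $0\leq\eta(r)<m$. In Sections II and III, we prove the following bound.

\begin{thm}\label{main}
Let $C$ be an $[n,k]$ code with $mk(n-k)>n^2$. For every $1\leq r\leq k$,
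$$\M_r(C)\leq e_r(C)\leq G(r)+3+\eta(r)+2\sqrt{r\,\eta(r)}.$$
In particular, if $n\geq m$, then $e_r(C)\leq G(r)+4\sqrt{mn}$.
\end{thm}

For instance, take $m=8$, $k=n/2$, $r=n/10$ and $n$ large. Then (\ref{old}) gives $0.6n$, the line $\mu r$ is at $0.4n$, and Theorem \ref{main} gives $\M_r(C)\leq0.355n$. The counting argument (\ref{gv}) below provides codes with $\M_r(C)>0.325n$.

In Section IV, we show that, for fixed $m$, the curve $G$ is the exact asymptotic optimum of the greedy rank weights, for every $q$.

\begin{thm}\label{sharp}
Assume that $mk(n-k)>n^2$ and $n\geq m$. With probability at least $1-q^{-n}$, a uniformly random $[n,k]$ code $C$ satisfies
$$e_r(C)\geq G(r)-3(mn)^{3/4}\qquad\text{for every }1\leq r\leq k.$$
\end{thm}

We also add up the Singleton defects $n-k+r-\wt(D_r)$ along a complete chain. For fixed $m$ and under (\ref{H}), every code has a chain of total defect at least $(1-o(1))\,n^2/(2m)$, and this is optimal at every such rate.

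In Section V, we return to the weights $\M_r$ and prove the following statement.

\begin{cor}\label{second}
Fix $m$ and $R$ with $mR(1-R)>1$, and set $\kappa=m^2R(1-R)-m$. Let $n\to\infty$ with $k/n\to R$, $r/\sqrt n\to\infty$ and $r/n\to0$. Then, uniformly in $q$,
$$\mu r-(1+o(1))\frac{\kappa r^2}{n}\ \leq\ \max_C\M_r(C)\ \leq\ \mu r-\left(\frac12-o(1)\right)\frac{\kappa r^2}{n},$$
where $C$ runs over the $[n,k]$ codes.
\end{cor}

We do not close this factor $2$: the optimality in Theorem \ref{sharp} concerns $e_r$, not $\M_r$. The paper ends with two further consequences, for fixed $m$ and $R$ as above. The first is a lower bound on the information leaked to an eavesdropper. The second, which uses Theorem \ref{dual}, is that in almost every code no single chain attains all the $\M_r$.

Several ideas below come from elsewhere. Counting linear maps from an auxiliary code is in essence the method of \cite{bcmt}, Theorem 4.8. The dimension counts of Section II are instances of the Euler form of a species \cite{ring}, whose quiver version is used for dimension expanders in \cite{rein,jr}. Our auxiliary codes are modelled on the construction of bundles on an elliptic curve by successive extensions, which goes back to Atiyah \cite{ati}. The lower bound of Corollary \ref{second} is a standard count (compare \cite{grsz}). Finally, the relation between $e_r$ and $\M_r$ parallels the one between Korkine--Zolotarev reduction and Rankin's constant for lattices \cite{ghkn}.

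\section{General properties for the greedy rank weights}

Iterating Delsarte's bound may lose one unit to rounding at each step, which adds up to an error linear in $n$. The purpose of this section is to make the loss per step as small as we wish.

It is convenient to allow any finite-dimensional $K$-space $V$ in place of $K^n$. A code with ambient space $V$ is then an $L$-subspace $C$ of $V_L=V\otimes_KL$, and its length is $\dim V$. For $W\subset V$, the \emph{residual code} $C/W$ is the image of $C$ in $(V/W)_L$. The preimage in $C$ of a subcode $D\subset C/W$ has dimension $\dim D+\dim(C\cap W_L)$ and weight at most $\wt(D)+\dim W$.

If $T$ is a code with ambient space $U$, a \emph{morphism} $T\to C$ is a $K$-linear map $\varphi:U\to V$ whose $L$-linear extension sends $T$ into $C$. We call it nonzero, or injective, if it is so as a map $U\to V$.

\begin{lem}\label{basic}
Let $C$ be an $[n,k]$ code.
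\begin{enumerate}
\item For every chain $D_1\subset\cdots\subset D_r$ in $C$, there are $K$-subspaces $W_1\subsetneq\cdots\subsetneq W_r$ with $W_i\subset\Supp(D_i)$ and $\dim(C\cap (W_i)_L)=i$.
\item For a greedy chain, $W_i=\Supp(D_i)$. The residual code $C_i=C/W_i$ has length $n-e_i(C)$ and dimension $k-i$, and $e_j(C_i)=e_{i+j}(C)-e_i(C)$ for $1\leq j\leq k-i$.
\end{enumerate}
\end{lem}

\begin{proof}
1) Choose a complete flag $F_0\subset\cdots\subset F_n$ of the ambient space which contains all the supports $\Supp(D_i)$. The dimension of $C\cap(F_w)_L$ increases by at most one with $w$. Take for $W_i$ the first $F_w$ for which it equals $i$.

2) The chain $(C\cap(W_i)_L)_i$ has weights at most $\dim W_i\leq e_i(C)$. By lexicographic minimality, all these inequalities are equalities. Hence $W_i=\Supp(D_i)$ and $C\cap(W_i)_L=D_i$. The subcodes of $C_i$ therefore correspond to the subcodes $D\supset D_i$ of $C$, and the image of such a $D$ has support $\Supp(D)/W_i$. So the complete chains of $C_i$ correspond to those of $C$ which begin with $D_1,\ldots,D_i$, the weights being shifted by $e_i(C)$.
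\end{proof}

\begin{prop}\label{step}
Let $m\geq5$, let $\alpha\leq\rho\leq\beta$ and let $N\geq1$ be an integer. Let $C$ be an $[n,k]$ code with $k\geq1$ and $m(n-k)\leq\rho n$. Then there exists $1\leq t\leq\min(N,k)$ such that
$$e_t(C)\leq\left(\rho+\frac1N\right)t\qquad\text{and}\qquad e_j(C)\leq\left(\rho+\frac1N\right)j+1\quad\text{for }1\leq j\leq t.$$
\end{prop}

The proof relies on the following notions.

\begin{defn}
Let $s=a/b>0$ be a fraction in lowest terms. A chain $D_1\subset\cdots\subset D_r$ is $s$-bounded if $\wt(D_j)<sj+1$ for every $j$. It is $s$-light if, in addition, $\wt(D_r)<sr$. A test code of slope $s$ is an $[a,b]$ code $T$ such that:
\begin{itemize}
\item[(T1)] $T$ contains an $s$-bounded chain of length $b$;
\item[(T2)] if a code $C$ has no $s$-light chain of length at most $b$, then every nonzero morphism $T\to C$ is injective.
\end{itemize}
\end{defn}

\begin{lem}\label{test}\mbox{}
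\begin{enumerate}
\item There is a test code of slope $a$ for every integer $1\leq a\leq m$.
\item Let $s_1=a_1/b_1$ and $s_2=a_2/b_2$ satisfy $a_2b_1-a_1b_2=1$ and $s_2(m-s_1)>m$. If there are test codes of slopes $s_1$ and $s_2$, then there is one of slope $s=(a_1+a_2)/(b_1+b_2)$.
\end{enumerate}
\end{lem}

We first deduce the proposition from this lemma.

\begin{proof}[Proof of Proposition \ref{step}]
Start with $s_1=\lfloor\rho\rfloor$ and $s_2=s_1+1$, which both lie in $[1,m]$. As long as $b_1+b_2\leq N$, replace one of the two fractions by their mediant $(a_1+a_2)/(b_1+b_2)$, so as to keep $s_1\leq\rho<s_2$. The relation $a_2b_1-a_1b_2=1$ is preserved. At every stage,
$$s_2(m-s_1)>\rho(m-\rho)\geq m,$$
so all the fractions that we meet are slopes of test codes. At the end, $b_2\leq N$ and $b_1b_2\geq b_1+b_2-1\geq N$. Since $s_2-s_1=1/(b_1b_2)$, we obtain a test code $T$ of slope $s=a/b$ with $b\leq N$ and $\rho<s\leq\rho+1/N$.

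The morphisms $T\to C$ are the solutions of $mb(n-k)$ homogeneous linear equations over $K$ in $an$ unknowns. As $an>\rho bn\geq mb(n-k)$, there is a nonzero one. By (T2), either $C$ has an $s$-light chain of length at most $b$, or this morphism is injective and carries the chain of (T1) into $C$. In both cases, $C$ has an $s$-bounded chain $D_1\subset\cdots\subset D_r$ with $r\leq b$ and $\wt(D_r)\leq sr$.

If $e_j(C)=\wt(D_j)$ for every $j\leq r$, take $t=r$. Otherwise, let $t$ be the first index where they differ. Our chain extends to a complete one, so $e_t(C)\leq\wt(D_t)-1<st$. For $j<t$, we have $e_j(C)=\wt(D_j)<sj+1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{test}]
1) Let $(u_1,\ldots,u_a)$ be a basis of a $K$-space $U$ and let $\omega_1,\ldots,\omega_a\in L$ be independent over $K$. Let $T$ be spanned by $v=\sum\omega_iu_i$. Then (T1) is clear. For every morphism $\varphi$, the support of $\langle\varphi(v)\rangle$ is $\varphi(U)$. If $\varphi$ is neither zero nor injective, this subcode is an $a$-light chain of length $1$. This proves (T2).

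2) Set $b=b_1+b_2$. We have $s_1<s$ and $s_2=s+1/(bb_2)$. For every integer $w$,
\begin{align*}
w<s_2j,\ 1\leq j\leq b_2&\ \Longrightarrow\ w\leq s_2j-\tfrac1{b_2}<sj,\\
w<s_1j,\ j\geq1&\ \Longrightarrow\ a_2+w\leq sb_2+\tfrac1b+s_1j-\tfrac1{b_1}<s(b_2+j).
\end{align*}
Applying this to the weights of a chain, and to these weights minus one, we obtain two facts, valid in any code $C$.
\begin{itemize}
\item[(a)] An $s_2$-bounded (resp. $s_2$-light) chain of length at most $b_2$ is $s$-bounded (resp. $s$-light).
\item[(b)] Assume that $\dim W=a_2$ and that $C\cap W_L$ is the last term of an $s_2$-bounded chain of length $b_2$. Continue this chain by the preimages of an $s_1$-bounded (resp. $s_1$-light) chain of $C/W$. The result is $s$-bounded (resp. $s$-light).
\end{itemize}

Let $T_1,T_2$ be the given test codes, with ambient spaces $U_1,U_2$. The $L$-linear maps $T_1\to(U_2)_L/T_2$ form a $K$-space of dimension $mb_1(a_2-b_2)$. The hypothesis $s_2(m-s_1)>m$ says that this exceeds $a_1a_2$. Hence one of these maps, say $f$, is not induced by any $K$-linear map $U_1\to U_2$. Consider the code with ambient space $U=U_1\oplus U_2$ defined by
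$$T=\{(v_1,v_2)\mid v_1\in T_1,\ v_2+T_2=f(v_1)\}.$$
It satisfies $T\cap(U_2)_L=T_2$ and $T/U_2=T_1$, so (T1) follows from (b). Moreover, no morphism $T\to T_2$ is the identity on $U_2$. Indeed, it would have the form $(u_1,u_2)\mapsto u_2-g(u_1)$, and $g$ would induce $f$.

We now check (T2). Let $C$ have no $s$-light chain of length at most $b$, and let $\varphi:T\to C$ be a nonzero morphism. Since $s_1<s$, the code $C$ has no $s_1$-light chain of length at most $b_1$. By (a), it has no $s_2$-light chain of length at most $b_2$.

Suppose that $\varphi$ vanishes on $U_2$. It then induces a nonzero morphism $T_1\to C$, which is injective. The image of the $s_1$-bounded chain of $T_1$ is $s$-light, because $a_1<sb_1$. This is a contradiction. So $\varphi$ is nonzero on $U_2$, hence injective on $U_2$.

Set $W=\varphi(U_2)$. The image of the chain of $T_2$ is $s_2$-bounded and ends with $\varphi(T_2)$. If $C\cap W_L$ had dimension greater than $b_2$, Lemma \ref{basic} applied to this chain would give $W_{b_2}\subsetneq W$, and the chain $(C\cap(W_i)_L)_i$ would be $s_2$-light. Therefore $C\cap W_L=\varphi(T_2)$. By (b), the code $C/W$ has no $s_1$-light chain of length at most $b_1$.

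Finally, consider the induced morphism $T_1\to C/W$. If it were zero, we would have $\varphi(U)=W$ and $\varphi(T)\subset C\cap W_L=\varphi(T_2)$. Then $(\varphi|_{U_2})^{-1}\circ\varphi$ would be a morphism $T\to T_2$ equal to the identity on $U_2$, which is impossible. So the induced morphism is nonzero, hence injective. It follows that $\varphi$ is injective.
\end{proof}

\section{Residual codes and the Griesmer bound: proof of Theorem \ref{main}}

From now on, we assume (\ref{H}). We first show that the slope of $G$ is, at each point, the value of $\mu$ for a code of length $n-G(r)$ and dimension $k-r$.

\begin{lem}\label{ode}
The function $G$ is continuously differentiable on $[0,k]$, with $G(0)=0$ and $G(k)=n$. Its derivative is strictly decreasing, takes its values in $[\alpha,\beta]$, and satisfies
\begin{equation}\label{eqode}
G'(r)=m\left(1-\frac{k-r}{n-G(r)}\right)\qquad\text{for }0\leq r<k.
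\end{equation}
\end{lem}

\begin{proof}
Write $x=n-G(r)$ and $y=k-r$. When $x$ runs over $[\alpha y,\beta y]$, the left side of (\ref{curve}) increases from $0$ and the right side decreases to $0$, so $G$ is well defined. Set $A=\beta k-n>0$ and $B=n-\alpha k>0$. The curve (\ref{curve}) is parametrized by $\beta y-x=Az$ and $x-\alpha y=Bz^\gamma$, that is,
\begin{equation}\label{param}
(\beta-\alpha)y=Az+Bz^\gamma,\qquad(\beta-\alpha)x=\alpha Az+\beta Bz^\gamma.
\end{equation}
As $z$ goes from $0$ to $1$, the point $(x,y)$ goes from $(0,0)$ to $(n,k)$, with $dy/dz>0$. We get
$$G'(r)=\frac{dx}{dy}=\frac{\alpha A+\beta\gamma Bz^{\gamma-1}}{A+\gamma Bz^{\gamma-1}}.$$
This is a weighted mean of $\alpha$ and $\beta$ which increases strictly with $z$, hence decreases strictly with $r$. For $z>0$, multiply the numerator and the denominator by $\alpha z$. Since $\alpha^2=m(\alpha-1)$ and $\beta^2=m(\beta-1)$, we obtain
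$$G'(r)=\frac{\alpha^2Az+\beta^2Bz^\gamma}{\alpha Az+\beta Bz^\gamma}=\frac{m(x-y)}{x},$$
which is (\ref{eqode}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $e_r=e_r(C)$, with $e_0=0$, and let $C_0=C,C_1,\ldots$ be the residual codes of Lemma \ref{basic}. Fix an integer $N\geq1$ and set
$$F(r)=G(r)+2+\frac rN+N\eta(r).$$
By concavity, $G(r+j)-G(r)\geq jG'(r+j)=jG'(r)-j(\eta(r+j)-\eta(r))$. Therefore
\begin{equation}\label{incr}
F(r+j)-F(r)\geq\left(G'(r)+\frac1N\right)j\qquad\text{for }1\leq j\leq\min(N,k-r).
\end{equation}

Call an index $r$ \emph{good} if $e_r\leq F(r)$. The index $0$ is good. We claim that every good index $r<k$ is followed by a good index $r+t$, with $t\geq1$, such that $e_{r+j}\leq F(r+j)+1$ for $1\leq j\leq t$. Set $\rho=G'(r)$, and let $x=n-e_r$ and $y=k-r$ be the length and the dimension of $C_r$.

Assume first that $e_r\geq G(r)$. Then $m(1-y/x)\leq\rho$ by (\ref{eqode}), so Proposition \ref{step} applies to $C_r$. Since $e_{r+j}=e_r+e_j(C_r)$, the claim follows from (\ref{incr}).

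Assume now that $e_r<G(r)$. Set $x_0=\lfloor n-G(r)\rfloor$, so that $y\leq x_0<x$. Choose any subspace $W$ of dimension $x-x_0$ in the ambient space of $C_r$. If $C_r\cap W_L\neq0$, then $e_1(C_r)\leq x-x_0$. Otherwise, $C_r/W$ is an $[x_0,y]$ code with $m(1-y/x_0)\leq\rho$. By Proposition \ref{step} with $N=1$, it has a one-dimensional subcode of weight at most $\rho+1$, whose preimage has weight at most $x-x_0+\rho+1$. In both cases,
$$e_{r+1}\leq n-x_0+\rho+1\leq G(r)+2+\rho\leq F(r)+\rho\leq F(r+1).$$
This proves the claim, with $t=1$.

It follows that $e_r\leq F(r)+1$ for every $r$ and every $N$. For a given $r\geq1$, the choice $N=\lceil\sqrt{r/\eta(r)}\,\rceil$ gives the first statement. If $n\geq m$, then $3+m+2\sqrt{mn}\leq4\sqrt{mn}$ because $m\geq5$, which gives the second.
\end{proof}

\section{Random codes and greedy rank weights: proof of Theorem \ref{sharp}}

In this section, we assume (\ref{H}) and $n\geq m$. Let $h(r)=n-k+r-G(r)$ be the distance from $G$ to the generalized Singleton bound. Since $G'>1$, the function $h$ decreases from $n-k$ to $0$. Equation (\ref{eqode}) reads $(n-G)G'=mh$. Integrating it gives
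$$\frac{(n-G(r))^2}{2}+m\int_0^rh(t)\,dt=\frac{n^2}{2}.$$
By the monotonicity of $h$, it follows that, for every integer $1\leq r\leq k$,
\begin{equation}\label{energy}
\frac{(n-G(r))^2}{2}+m\sum_{i=1}^rh(i)\geq\frac{n^2}{2}-mn.
\end{equation}
The chains of a random code satisfy an inequality in the opposite direction.

\begin{lem}\label{random}
With probability at least $1-q^{-n}$, a uniformly random $[n,k]$ code $C$ has the following property. For every $1\leq r\leq k$ and all subspaces $W_1\subset\cdots\subset W_r$ of $K^n$ with $\dim(C\cap(W_i)_L)=i$, the numbers $x_i=n-\dim W_i$ satisfy
$$\frac{x_r^2}{2}+m\sum_{i=1}^r(x_i-k+i)\leq\frac{n^2}{2}+5n.$$
\end{lem}

We first explain why this implies the theorem.

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $C$ have this property. By Lemma \ref{basic}, it applies to the supports of a greedy chain, for which $x_i=n-e_i(C)$. Theorem \ref{main} gives $x_i-k+i\geq h(i)-4\sqrt{mn}$. Subtracting (\ref{energy}), we get
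$$x_r^2-(n-G(r))^2\leq8mr\sqrt{mn}+2mn+10n\leq9(mn)^{3/2},$$
since $n\geq m\geq5$. Hence $x_r\leq n-G(r)+3(mn)^{3/4}$, as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{random}]
Fix $r\leq k$ and integers $n=x_0>x_1>\cdots>x_r\geq0$. Set $a_i=x_{i-1}-x_i$, $W_0=0$ and $Q=q^m$. A space of dimension $x$ over $\mathbb F_q$ has at most $4q^{a(x-a)}$ subspaces of dimension $a$. So there are at most $4^rq^{\sum a_ix_i}$ flags $(W_i)$ with codimensions $(x_i)$.

Fix such a flag, and condition on the event that $\dim(C\cap(W_j)_L)=j$ for every $j<i$. This event is invariant under the $L$-linear automorphisms of $L^n$ which fix $(W_{i-1})_L$ pointwise, and these induce every automorphism of the quotient. Hence $C/W_{i-1}$ is a uniformly random $[x_{i-1},k-i+1]$ code. The probability that it contains a line of $(W_i/W_{i-1})_L$ is at most
$$\frac{Q^{a_i}-1}{Q-1}\cdot\frac{Q^{k-i+1}-1}{Q^{x_{i-1}}-1}\leq2Q^{-(x_i-k+i)}.$$
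Therefore, the probability that some flag with codimensions $(x_i)$ satisfies all the intersection conditions is at most $8^rq^{\Phi}$, where
$$\Phi=\sum_{i=1}^ra_ix_i-m\sum_{i=1}^r(x_i-k+i).$$
We have $a_ix_i\leq(x_{i-1}^2-x_i^2)/2$, so $\sum a_ix_i\leq(n^2-x_r^2)/2$. Thus $\Phi<-5n$ for every sequence $(x_i)$ which violates the inequality of the lemma. There are at most $2^n$ sequences in all, so the probability of failure is at most $2^n8^nq^{-5n}\leq q^{-n}$.
\end{proof}

Define the \emph{total defect} of $C$ by
$$\delta(C)=\max\ \sum_{r=1}^k\bigl(n-k+r-\wt(D_r)\bigr),$$
the maximum being taken over the complete chains. It vanishes for Gabidulin codes, and it is a lower bound for $\sum_r(n-k+r-\M_r(C))$.

\begin{cor}
Assume that $mk(n-k)>n^2$ and $n\geq m$. Every $[n,k]$ code satisfies
$$\delta(C)\geq\frac{n^2}{2m}-5n\sqrt{mn},$$
and a proportion at least $1-q^{-n}$ of them satisfy $\delta(C)\leq\frac{n^2}{2m}+n$.
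\end{cor}

\begin{proof}
By Theorem \ref{main}, a greedy chain gives $\delta(C)\geq\sum_{r=1}^kh(r)-4k\sqrt{mn}$. By (\ref{energy}) with $r=k$, the sum is at least $n^2/(2m)-n$. For the upper bound, apply Lemma \ref{random} with $r=k$ to the subspaces $W_i$ which Lemma \ref{basic} attaches to a complete chain.
\end{proof}

\section{Consequences for the generalized rank weights}

In this section, $m$ and $R$ are fixed with $mR(1-R)>1$, and $n\to\infty$ with $k/n\to R$. All estimates are uniform in $q$.

\begin{proof}[Proof of Corollary \ref{second}]
Differentiating (\ref{eqode}) gives
$$G''=\frac{G'^2-mG'+m}{n-G}.$$
On $[0,r]$, we have $G=o(n)$ and $G'=m(1-R)+o(1)$, hence $G''=-(\kappa+o(1))/n$. Therefore $G(r)=\mu r-(\kappa/2+o(1))r^2/n$ and $\eta(r)=O(r/n)$. The error term in Theorem \ref{main} is then $O(1+r/\sqrt n)=o(r^2/n)$. This proves the upper bound.

For the lower bound, let $C$ be uniformly random and let $r\leq a\leq n$. A given $r$-dimensional subspace of $L^n$ lies in $C$ with probability at most $q^{-mr(n-k)}$. Summing over the subspaces $W$ of dimension $a$ and over the $r$-dimensional subspaces of $W_L$, we get
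\begin{equation}\label{gv}
\Pr[\M_r(C)\leq a]\leq16\,q^{\,a(n-a)-mr(n-k-a+r)}.
\end{equation}
The exponent equals $n(a-\mu r)-(a^2-mar+mr^2)$. Fix $\varepsilon>0$ and take $a=\lfloor\mu r-(1+\varepsilon)\kappa r^2/n\rfloor$. Then $a/r\to m(1-R)>1$, and the exponent is $-(\varepsilon\kappa+o(1))r^2$. So the probability tends to $0$.
\end{proof}

Let $\ell(C)$ be the largest dimension of $C\cap W_L$ with $\dim W=n-k$. Suppose that $k$ uniformly distributed secret packets are sent by coset coding, with a generator matrix of $C$ as parity-check matrix. Then $\ell(C)$ is the number of packets leaked, in the worst case, to an eavesdropper who observes $n-k$ links \cite{kuri}. It is zero for Gabidulin codes, and (\ref{old}) only forces it to be at least about $(n-k)/m$. We gain a factor of order $\ln m$.

\begin{cor}
Let $\lambda>0$ be the solution of $\lambda=(1-R)\exp(-m\lambda/R)$. Every $[n,k]$ code satisfies $\ell(C)\geq(\lambda-o(1))n$. For fixed $R$, we have $\lambda\sim R(\ln m)/m$ as $m\to\infty$.
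\end{cor}

\begin{proof}
Let $t$ be such that $G(t)=n-k$, so that $h(t)=t$. On $[0,t]$, we have $n-G\geq k$, hence $h'=1-mh/(n-G)\geq-mh/k$. Thus $t\geq(n-k)\exp(-mt/k)$, which gives $t\geq(\lambda-o(1))n$. Take $r=\lfloor t-4\sqrt{mn}\rfloor$. Since $G'>1$, Theorem \ref{main} yields $\M_r(C)\leq n-k$, that is, $\ell(C)\geq r$. Finally, $u=m\lambda/R$ satisfies $u\exp(u)=m(1-R)/R$, so $u\sim\ln m$.
\end{proof}

Condition (\ref{H}) is unchanged when $k$ is replaced by $n-k$. Theorem \ref{main} therefore applies to $C^\perp$, and duality turns it into a second bound on $C$. Indeed, for $1\leq j\leq n-k$ and every integer $a<k+j$,
\begin{equation}\label{transfer}
\M_j(C^\perp)\leq a\ \Longrightarrow\ \M_{k+j-a}(C)\leq n-a.
\end{equation}
To see this, note that at least $j$ of the integers $n+1-\M_i(C^\perp)$ exceed $n-a$. By Theorem \ref{dual}, at most $a-j$ weights of $C$ do.

For some $r$, this second bound is stronger than the first one. As in the Hamming metric (see \cite{jv}), call $C$ \emph{chained} if a single complete chain attains all the $\M_r(C)$.

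\begin{cor}
There is $c=c(m,R)>0$ such that, for $n$ large, some index $r$ satisfies $\M_r(C)\leq G(r)-cn$ for every $[n,k]$ code $C$. Consequently, for $n$ large, the proportion of chained $[n,k]$ codes is at most $q^{-n}$.
\end{cor}

\begin{proof}
Set $\nu=mR$. Since $\nu(m-\nu)>m$, we have $1<\nu<\beta=\alpha/(\alpha-1)$, hence $\nu>\alpha(\nu-1)$. Fix a small $\varepsilon>0$ and set
$$j=\lfloor\varepsilon n\rfloor,\qquad a=\left\lceil\frac{mkj}{n}+4\sqrt{mn}\right\rceil,\qquad r=k+j-a.$$
The curve attached to $C^\perp$ is concave, with initial slope $mk/n$. So $\M_j(C^\perp)\leq a$ by Theorem \ref{main}, and (\ref{transfer}) gives
$$n-\M_r(C)\geq a=\nu\varepsilon n+o(n).$$
On the other hand, $k-r=(\nu-1)\varepsilon n+o(n)$, so the corresponding parameter $z$ in (\ref{param}) is $O(\varepsilon)$. Therefore
$$n-G(r)=\alpha(k-r)+Bz^\gamma=\alpha(\nu-1)\varepsilon n+O(\varepsilon^\gamma n)+o(n),$$
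where the implied constant depends only on $m$ and $R$. As $\gamma>1$, the first statement follows for $\varepsilon$ small enough. A chained code has $e_r(C)=\M_r(C)$, so the second statement follows from Theorem \ref{sharp}.
\end{proof}

\end{document}
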